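# A Sharp Width Threshold for Two-layered ReLU Networks and its Applications in Critical Point and Convergence Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a student network $g(x;W)=\sum_{j=1}^n\sigma(w_j\cdot x)$, with $\sigma=\mathrm{ReLU}$ and spherical Gaussian input, trained under the $l_2$ loss on a teacher of the same form with $K\le n$ nodes. We determine all pairs $(K,n)$ for which no linearly independent teacher produces a spurious local minimum. They are $K=1$, and $K=2$ with $n\ge3$.

The main step concerns two teacher nodes with arbitrary norms and angle, in any dimension. With at least three student nodes, every non-optimal critical point is a strict saddle. The extra node is needed, since two students can be trapped even by an orthogonal teacher. For $K=2$ and $n\ge3$, it follows that gradient flow with finitely many arbitrarily small random perturbations drives the loss to zero from every initialization, almost surely. No proof is computer-assisted.

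## 1. Introduction

Adding hidden nodes is widely believed to remove bad local minima, but there are few models in which one can say how many nodes are enough. We consider the model of Tian (2017), allowing the student to be wider than the teacher:
$$g(x;W)=\sum_{j=1}^n\sigma(w_j\cdot x),\qquad g^*(x)=\sum_{k=1}^K\sigma(v_k\cdot x).\tag{1}$$
Tian derived the population gradient and proved convergence for one node with probability close to $1/2$. For $n=K=2$ he excluded critical points from some regions, assuming a numerically tested conjecture. His convergence theorem for several nodes needs an orthonormal teacher and an initialization built from it.

For critical points, we prove three results.

1. If $K=2$ and $n\ge3$, there is no spurious local minimum, for any linearly independent $v_1,v_2$.
2. If $K=n=2$, spurious local minima can occur, even when $v_1\perp v_2$.
3. If $K\ge3$, an open set of teachers has spurious local minima at every width $n\ge K$.

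The first two are the main contribution. The third extends a recent planar example and completes the classification.

For convergence, we show that when $K=2$ and $n\ge3$, small random perturbations lead from any starting point to the teacher.

## 2. Related Works

For one teacher node, Xu & Du (2023) prove global convergence from random initialization for students of any width. For $n=K=2$, Wu et al. (2018) exclude spurious minima when the teacher is orthonormal and the students have unit norm. The strongest two-node result we know is that of Li et al. (2026). They classify the critical points and analyze small initialization when $n=2$, $\|v_1\|=\|v_2\|$ and $\angle(v_1,v_2)\le\pi/2$. We show that their landscape conclusion fails without equal norms, and that it holds for all norms and angles at every larger width.

On the negative side, Safran & Shamir (2018) certify spurious minima for orthonormal teachers with $6\le K\le20$. Safran et al. (2021) and Arjevani & Field (2022) show that extra nodes turn certain minima into saddles.

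The work closest to ours in method is Zimmermann et al. (2026). They prove that planar teachers produce no spurious minima *if a trainable linear skip connection is added*. Without the skip, they show that:

- local minima lie in the span of the teacher;
- critical points in $d=2$ have at most $2K$ directions;
- one three-node teacher in $d=2$ has spurious minima at all widths $n\ge3$.

Like them, we separate the even and linear parts of ReLU (see also Zhou et al., 2021) and work arc by arc on the circle. Our Lemmas 1 and 3 play the role of their single-arc estimates. The new difficulty is the linear part of the residual, which a skip connection would absorb. We control it using the fact that a two-node teacher vanishes on a sector. Node splitting goes back to Fukumizu & Amari (2000).

## 3. Problem Definition

Let $x\sim\mathcal N(0,I_d)$, and let all $v_k$ be nonzero. Write $\sigma_w(x)=\sigma(w\cdot x)$ and $\langle f_1,f_2\rangle=2\pi\,\mathbb E[f_1f_2]$. The residual and the population loss are
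$$r=g-g^*,\qquad J(W)=\tfrac12\|r\|^2 .$$
For $n\ge K$ the minimum of $J$ is $0$. A local minimum, strict or not, is *spurious* if $J>0$.

A *critical point* is a point where all $w_j\neq0$ and $\nabla J=0$. It is a *strict saddle* if $\nabla^2J$ has a negative eigenvalue. Statements about local minima also cover points with zero weights.

We write $c_j=\|w_j\|$, $e_j=w_j/c_j$, $\theta_{ij}=\angle(w_i,w_j)$ and $1_j=1\{w_j\cdot x>0\}$. Let $\Pi_*$ be the span of the teacher. A point is *in-plane* if all $w_j\in\Pi_*$, and *out-of-plane* otherwise.

## 4. The Analytical Formula

**Gradient.** Let $h(\theta)=(\pi-\theta)\cos\theta+\sin\theta$. With $\theta=\angle(w,v)$ and $e=w/\|w\|$, we have (Cho & Saul, 2009; Tian, 2017)
$$\langle\sigma_w,\sigma_v\rangle=\|w\|\|v\|h(\theta),\qquad \nabla_w\langle\sigma_w,\sigma_v\rangle=(\pi-\theta)v+\|v\|\sin\theta\,e.\tag2$$
Put $R(w)=\langle r,\sigma_w\rangle$, with $r$ held fixed. Then $\nabla_{w_j}J=\nabla R(e_j)$.

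**Hessian.** The kernel (2) is $C^2$ for $w,v\ne0$, and
$$\nabla_w^2\langle\sigma_w,\sigma_v\rangle=\frac{T(e,v)}{\|w\|},\qquad T(e,v)=\|Pv\|P+\frac{Pv\,(Pv)^\top}{\|Pv\|},\qquad P=I-ee^\top,$$
with $T=0$ when $Pv=0$ (Safran & Shamir, 2018). Hence, with $H_j=\nabla^2R(e_j)=\sum_iT(e_j,w_i)-\sum_kT(e_j,v_k)$,
$$\nabla^2J[\delta,\delta]=\Big\|\sum_j1_j\,\delta_j\cdot x\Big\|^2+\sum_j\frac{\delta_j^\top H_j\delta_j}{c_j}.\tag3$$
Define
$$S_j=\sum_ic_i\sin\theta_{ij}-\sum_k\|v_k\|\sin\angle(v_k,w_j).$$
Then $H_je_j=0$ and $\operatorname{tr}H_j=dS_j$. If all student and teacher weights lie in one plane, $H_j$ has eigenvalue $2S_j$ on the normal to $e_j$ in that plane, and eigenvalue $S_j$ on the complement of the plane.

**Partial trace.** Let $A=[\pi-\theta_{ij}]_{ij}+\operatorname{diag}(S_j/c_j)$, and let $\xi\otimes u$ denote the direction $\delta_j=\xi_ju$. Since $2\pi\mathbb E[1_i1_j\|x\|^2]=d(\pi-\theta_{ij})$, summing (3) over an orthonormal basis of vectors $u$ gives
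$$\sum_u\nabla^2J[\xi\otimes u,\xi\otimes u]=d\,\xi^\top A\xi.\tag4$$

## 5. Critical Point Analysis

The results of this section combine into the following classification. All proofs are in the Appendix.

**Theorem 1.** *Let $d\ge K$ and $n\ge K$. The loss $J$ is free of spurious local minima for every linearly independent teacher if and only if either $K=1$, or $K=2$ and $n\ge3$.*

### 5.1 Out-of-Plane Critical Points

**Theorem 2.** *For all $K,n,d$, every out-of-plane critical point is a strict saddle.*

Zimmermann et al. (2026) already show that such points are not local minima. We need the statement about the Hessian, so we include a short proof based on (4).

### 5.2 In-Plane Critical Points

**Theorem 3.** *Let $K=2$, with $v_1,v_2$ linearly independent, and let $n$ be arbitrary. At an in-plane critical point with $J>0$, every $S_j$ is negative, and the students have at most three distinct directions.*

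The idea is that the normal equations force $r<0$ along some activation boundaries of the student. These boundaries must avoid the sector where the teacher vanishes. Convexity then leaves room for very few of them.

### 5.3 Case study: $K=2$

**Theorem 4.** *Let $K=2$, with $v_1,v_2$ linearly independent, and let $n\ge3$ and $d\ge2$. Every critical point with $J>0$ is a strict saddle. Every local minimum of $J$ on $(\mathbb R^d)^n$ has $J=0$.*

Because $S_j<0$, two students with the same direction can lower the loss by separating. This settles $n\ge4$. For three distinct directions we construct a direction of negative curvature explicitly.

**Theorem 5.** *Let $d\ge2$, $n=K=2$, $v_1\perp v_2$, $\|v_1\|=\lambda$ and $\|v_2\|=1$. For all sufficiently large $\lambda$, $J$ has a spurious local minimum.*

Here one student stays near $v_1$. The other is caught on the side of $v_1$ opposite to $v_2$.

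### 5.4 Three or more teacher nodes

**Theorem 6.** *Let $d\ge K\ge3$. There is a nonempty open set of teachers, each of which has a spurious local minimum at every width $n\ge K$. The angles between the teacher weights can be taken arbitrarily small.*

In these minima one student points opposite to a light teacher node, and splitting that student does not help.

## 6. Convergence Analysis

In this section $K=2$, $v_1,v_2$ are linearly independent, and $n\ge3$. The gradient is undefined when a weight is zero. By *gradient flow* we therefore mean any solution of $\dot W\in-\partial J(W)$, where $\partial$ is the Clarke subdifferential. While all weights are nonzero, this is $\dot W=-\nabla J(W)$.

**Theorem 7.** *For Lebesgue-almost every initialization, either gradient flow converges to a global minimum, or $\inf_{t,j}\|w_j(t)\|=0$.*

Small perturbations, in the spirit of Jin et al. (2017), remove the second alternative. The *perturbed flow* with parameters $(\epsilon,\eta,T)$ repeats two steps:

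1. Run gradient flow for time $T$.
2. If $J>\epsilon$, add to $W$ an independent uniform vector from the ball of radius $\eta$.

**Theorem 8.** *Fix any initialization. For all sufficiently small $\epsilon,\eta>0$ there is $T_0$ such that the following holds for $T\ge T_0$. The number of perturbations is almost surely finite, with an exponential tail, and $J(W(t))\to0$ almost surely.*

## 7. Conclusion and Future Work

Over all independent teachers, one extra student node is necessary and sufficient to remove spurious minima when $K=2$. No number of extra nodes is sufficient when $K\ge3$.

Several questions remain. Theorem 8 has no explicit constants, and we have not excluded the second alternative of Theorem 7 for the unperturbed flow. Our counterexamples use unequal norms, so they do not decide whether a wide enough student removes all spurious minima of an orthonormal teacher with $K\ge3$.

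---

# Appendix

## A. Critical Point Analysis

### A.1 Out-of-Plane Critical Points

**Proof of Theorem 2.** Choose a unit vector $z\perp\Pi_*$ such that the numbers $\xi_j=z\cdot w_j$ are not all zero. By (2), $(A\xi)_j=z\cdot\nabla_{w_j}J=0$. Suppose $\nabla^2J\succeq0$. Then (4) shows that $\xi\otimes u$ lies in the kernel of the Hessian for every $u$.

Rotating student and teacher together preserves the loss. So for every skew-symmetric $\Omega$ and every $W$ with nonzero weights,
$$\sum_j\nabla_{w_j}J\cdot\Omega w_j=\Big\langle r,\ \sum_k1\{v_k\cdot x>0\}\,(\Omega v_k)\cdot x\Big\rangle .$$
Take $u\in\Pi_*$ and $\Omega=zu^\top-uz^\top$, so that $\Omega v_k=(u\cdot v_k)z$. Differentiate the identity in $W$ along $\xi\otimes u$ at the critical point. The left side gives zero. Summing over an orthonormal basis of vectors $u$ in $\Pi_*$ yields
$$\mathbb E\Big[g^*(x)\sum_j\xi_j\,(z\cdot x)\,1_j\Big]=0 .$$

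Condition on the component of $x$ orthogonal to $z$. This fixes $g^*(x)\ge0$. The conditional mean of $\xi_j(z\cdot x)1_j$ is positive whenever $\xi_j\ne0$. Since $g^*>0$ with positive probability, the expectation is positive, a contradiction. ∎

### A.2 In-Plane Critical Points

The restriction of $J$ to in-plane weights is the same problem with $d=2$. We identify an arc of the unit circle with the cone it spans. The words *linear*, *convex* and *concave* refer to 1-homogeneous functions on that cone. Integrals are with respect to arc length, and $\langle f_1,f_2\rangle=2\int f_1f_2$ for 1-homogeneous functions.

Put
$$s(x)=\sum_j|w_j\cdot x|-\sum_k|v_k\cdot x|,\qquad b=\sum_jw_j-\sum_kv_k .$$
Then $s$ is even and $2r=s+b\cdot x$. A *kink* of a weight is a unit vector orthogonal to it. At a kink of $w_j$ we have $s=S_j$. The normal equations $\nabla_{w_j}J=0$ become
$$\int_{w_j\cdot x>0}s(x)\,x=-\frac\pi2\,b.\tag5$$

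On an arc $C$ of length $\ell=2a<\pi$ we use *centered coordinates*, in which the ends are $(\cos a,\pm\sin a)$. In these coordinates
$$M=\int_Cxx^\top=\operatorname{diag}(M_+,M_-),\qquad M_\pm=a\pm\sin a\cos a\in(0,\pi/2).$$

**Lemma 1.** *Let $f$ be continuous and concave on a closed arc $C$ of length less than $\pi$. Let $\bar f(x)=x^\top M^{-1}\int_Cf(y)\,y$ be its projection onto linear functions. Unless $f$ is linear, $f<\bar f$ at both ends.*

*Proof.* The function $\varphi=f-\bar f$ is concave, so $\{\varphi\ge0\}$ is a subarc. If this subarc contains an end of $C$, some nonzero linear function $L$ satisfies $\varphi L\ge0$ on $C$. Since $\int_C\varphi L=0$, we get $\varphi=0$. ∎

**Cells.** Consider a critical point whose student kinks lie on at least two lines. These kinks cut the circle into open arcs of length less than $\pi$, called *cells*, which come in antipodal pairs. On each cell $s$ is concave. It is linear there unless the cell contains a teacher kink, in which case we call the cell *loaded*.

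Let students $i$ and $j$ have kinks at the two ends of a cell $C$. There are two cases.

- Exactly one of them is active on $C$. We call $C$ *balanced*. Here $1_i-1_j=\pm(1_C-1_{-C})$.
- Both are inactive on one of the cells $\pm C$. We call that cell a *gap*. If it is $C$, then $1_i+1_j=1-1_C+1_{-C}$.

Since $s$ is even, (5) gives
$$\int_Cs\,x=0\quad\text{for a balanced cell},\qquad\int_Cs\,x=\frac\pi2\,b\quad\text{for a gap}.\tag6$$
Lemma 1 then has the following consequence.

> **(D)** Suppose $\int_Cs\,x=0$. If $C$ is unloaded, then $s\equiv0$ on $C$. If $C$ is loaded, then $s<0$ at both ends. So two adjacent cells with zero integral are both loaded or both unloaded.

If two students are antiparallel, adding their equations (5) gives $b=0$. Thus when $b\ne0$ each kink line carries a single student direction, and the two cases above are unambiguous.

**Deep lines.** Call a student kink line $\{\pm y\}$ *deep* if $r(y)<0$ and $r(-y)<0$. Since $g\ge0$, this forces $g^*(y)>0$ and $g^*(-y)>0$. As $K=2$, the line must meet the arc
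$$I=\{x:\ v_1\cdot x>0>v_2\cdot x\}.$$
On $I$ the function $s$ is convex. So if there are two deep lines, $s<0$ on the subarc of $I$ between them.

Every cell $C$ in that subarc has $\int_Cs\,x$ in the open cone $-C$. By (6), one of $\pm C$ is then a gap containing $-b$. At most one gap contains $-b$, and $I$ contains no antipodal pair. We conclude:

> **(E)** If two distinct lines are deep, then $b\ne0$ and they are the two ends of a gap containing $-b$.

**Lemma 2.** *Let $b\ne0$, and let $C$ be a gap with $b\notin C$. Then one end of $C$ is deep. If also $-b\notin C$, this end can be chosen so that its student has $b\cdot w\le0$, while the student at the other end has $b\cdot w\ge0$.*

*Proof.* Use centered coordinates, reflected if necessary so that $b=(b_1,b_2)$ has $b_2\ge0$. Let $y=(\cos a,-\sin a)$. By Lemma 1 and (6),
$$2r(\pm y)\le U_\pm\,b_1\cos a-V_\pm\,b_2\sin a,\qquad U_\pm=\frac{\pi}{2M_+}\pm1>0,\quad V_\pm=\frac{\pi}{2M_-}\pm1>0 .$$
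The right side is negative if $b_1\le0$. If $b_1>0$, then $b\notin C$ means $b_2\ge b_1\tan a$, and it suffices to show that
$$V_\pm\sin^2a-U_\pm\cos^2a=\frac{\pi(\sin\ell-\ell\cos\ell)}{\ell^2-\sin^2\ell}\mp\cos\ell>0 .$$
For $\ell\ge\pi/2$, the numerator exceeds $\ell^2|\cos\ell|$. For $\ell<\pi/2$, use
$$\pi(\tan\ell-\ell)\ge\pi\ell^3/3>\ell^4/3\ge\ell^2-\sin^2\ell .$$
So the line through $y$ is deep.

The student at $y$ has direction $e=(-\sin a,-\cos a)$, and the other has direction $e'=(-\sin a,\cos a)$. Since $b_2\ge0$, the condition $b\notin C$ gives $b\cdot e'\ge0$, and $-b\notin C$ gives $b\cdot e\le0$. ∎

**Proof of Theorem 3.** If all students are collinear, there are at most two directions. At their common kink $y$ we have $S_j=-\sum_k|v_k\cdot y|<0$. So assume there are at least two kink lines.

*Step 1: $b\ne0$.* Suppose $b=0$. Then every cell has zero integral, and by (D) either all cells are unloaded or all are loaded. In the first case $r\equiv0$, contrary to $J>0$. In the second case every kink line is deep, contrary to (E).

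*Step 2: there is exactly one gap.* Travel counterclockwise and label each kink *on* or *off*, according to how its student switches there. A balanced cell has equal labels at its ends. A gap runs from off to on, and the negative of a gap runs from on to off. Antipodal kinks have opposite labels, so the number of gaps is odd.

Suppose there are at least three. At most one gap meets $\{b,-b\}$, because the negative of a gap is not a gap. Call the other gaps *ordinary*. There are at least two of them.

Suppose a gap contains $-b$. Both its end students have $b\cdot w>0$, and one of its ends is deep by Lemma 2. An ordinary gap supplies a deep line with $b\cdot w\le0$, which is neither of those ends. This contradicts (E).

So no gap contains $-b$, and by (E) there is only one deep line. Every ordinary gap ends on it, and a line bounds only two antipodal pairs of cells. Hence there are exactly two ordinary gaps and one further gap $C$, with $b\in C$.

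Start at the off-kink of the deep line. The next cell is an ordinary gap. It ends at the on-kink of a student $j$, and $b\cdot w_j\ge0$ by Lemma 2. Student $j$ is active throughout the following half-turn, which contains one cell from each antipodal pair.

The last two cells of this half-turn belong to the two ordinary pairs. So its first unbalanced cell is $C$ or $-C$. That cell begins at an on-kink, so it is $-C$. Thus student $j$ is active at $-b$, which gives $b\cdot w_j<0$, a contradiction.

*Step 3: every balanced cell is loaded.* Let $G$ be the unique gap. All kinks from the end of $G$ to the start of $-G$ are on-kinks. So every student is inactive on $G$, and $r\le0$ there.

By (6), $2\int_Gr\,x=(\frac\pi2I+M)b$. In centered coordinates for $G$, the first coordinate $x^{(1)}$ is positive on $G$, so $b_1\le0$. Using (6) again,
$$\int_Gs\,x^{(1)}\le0.\tag7$$

The balanced cells between $G$ and $-G$ form a chain. If one is unloaded, then by (D) $s$ vanishes on the whole chain, and by evenness at both ends of $G$. Concavity gives $s\ge0$ on $G$, and (7) gives $s\equiv0$ on $G$. Then $b=0$ by (6), contrary to Step 1.

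So all cells of the chain are loaded, and (D) gives $S_j<0$ for every $j$. If there are $m$ student directions, the chain has $m-1$ cells. There are only two teacher kink lines, so $m\le3$. ∎

The proof also describes the case $m=3$.

> **(F)** There are consecutive on-kinks $y_1,y_2,y_3$. The cells $C_1=(y_1,y_2)$ and $C_2=(y_2,y_3)$ are balanced, and each contains exactly one teacher kink. The cell $C_3=(y_3,-y_1)$ is unloaded.

### A.3 Case study: $K=2$

**Lemma 3.** *Let $C$ be an arc of length $\ell=2a<\pi$ with ends $y,y'$. Let $s$ be concave on $C$ and made of exactly two linear pieces, with $\int_Cs\,x=0$. Let $-\rho,-\rho'$ be its end values, and let $p,p'$ be its angular derivatives at the ends, taken into $C$. Then*
$$\frac p{\rho^3}+\frac{p'}{\rho'^3}<z^\top M^{-1}z,\qquad z=\frac y\rho-\frac{y'}{\rho'} .$$

*Proof.* By Lemma 1, $\rho,\rho'>0$. Parametrize $C$ by $t\in[0,\ell]$, starting at $y$. Let the break be at $t=\alpha$ and put $\beta=\ell-\alpha$. By symmetry assume $\alpha\le\beta$. By scaling assume $\ddot s+s=-\delta_\alpha$, where $\delta_\alpha$ is the Dirac mass.

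If $\ddot\psi+\psi$ is a combination of $\cos t$ and $\sin t$, integration by parts gives
$$\psi(\alpha)=p\,\psi(0)+\rho\,\dot\psi(0)+p'\psi(\ell)-\rho'\dot\psi(\ell).$$
Put $q=\rho/\rho'$ and $\kappa=\sin\beta/\sin\alpha\ge1$. Taking $\psi=(\ell-t)\sin t$, $\psi=(\ell-t)\sin(\alpha-t)$, and their counterparts from the other end, we obtain
$$\ell\rho+\rho'\sin\ell=\beta\sin\alpha,\qquad \ell\rho'+\rho\sin\ell=\alpha\sin\beta,\tag8$$
$$\frac p\rho=\cot\alpha+\frac1\ell+\frac\kappa{\ell q},\qquad\frac{p'}{\rho'}=\cot\beta+\frac1\ell+\frac q{\ell\kappa}.\tag9$$

*Bounds on $q$.* We claim that
$$\kappa\le q\le\beta/\alpha.\tag{10}$$
Write $\alpha=a-\tau$ and $\beta=a+\tau$. If $\tau=0$, all three numbers equal $1$. Otherwise (8) gives
$$\frac{q-1}{q+1}=\frac{M_+}{M_-}\cdot\frac{\tau\tan a-a\tan\tau}{a\tan a-\tau\tan\tau},$$
and (10) says that this lies between $\tan\tau/\tan a$ and $\tau/a$. After clearing denominators, the lower and upper bounds become
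$$2a^2\tan a\cdot\frac{\tan\tau}\tau\le M_+\tan^2a+M_-\tan^2\tau,\tag{11}$$
$$2a\sin^2a\cdot\tau\cot\tau\le M_+a^2-M_-\tau^2.\tag{12}$$

The left side of (11) is concave as a function of $\tan^2\tau$. Indeed,
$$\frac{\tan\tau}\tau=\Big(\int_0^1\frac{du}{1+u^2\tan^2\tau}\Big)^{-1}$$
is a harmonic mean of positive affine functions. The left side of (12) is concave as a function of $\tau^2$, because $\tau\cot\tau=1-\sum_{i\ge1}2\tau^2/(i^2\pi^2-\tau^2)$.

In each inequality, the right side is the tangent line to the left side at $\tau=a$, in the respective variable. This proves (10).

Letting $\tau\to0$ in (11) gives Wilker's inequality $2a^2\le a\tan a+\sin^2a$, which rearranges to
$$\cot a+\frac1{2a}\le\frac{\sin^2a}{M_-}.\tag{13}$$

*Conclusion.* Substitute $\cot\alpha=(\cos\ell+\kappa)/\sin\ell$ and $\cot\beta=(\cos\ell+1/\kappa)/\sin\ell$ into (9). This gives
$$\rho^2\Big(\frac p{\rho^3}+\frac{p'}{\rho'^3}\Big)=(1+q^2)\Big(\cot\ell+\frac1\ell\Big)+\frac{X+Y}{\ell\sin\ell},$$
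where $X=\frac\kappa q(\ell q+\sin\ell)$ and $Y=\frac{q^2}\kappa(\ell+q\sin\ell)$.

Let $X_0=\ell+q\sin\ell$ and $Y_0=q(\ell q+\sin\ell)$, so that $XY=X_0Y_0$. By (8) and (10),
$$X=\frac\beta{\alpha q}X_0\ge X_0,\qquad X=\frac\kappa{q^2}Y_0\le Y_0 .$$
Hence $X+Y\le X_0+Y_0=\ell(1+q^2)+2q\sin\ell$. Together with (13),
$$\rho^2\Big(\frac p{\rho^3}+\frac{p'}{\rho'^3}\Big)\le(1+q^2)\cot a+\frac{(1+q)^2}{2a}<\frac{(1+q)^2\sin^2a}{M_-}.$$
The second centered coordinate of $\rho z=y-qy'$ is $\pm(1+q)\sin a$. So the last expression is at most $\rho^2z^\top M^{-1}z$. ∎

**Proof of Theorem 4.** Consider a critical point with $J>0$. By Theorem 2 we may assume it is in-plane.

*A repeated direction.* Suppose $e_i=e_j$ for some $i\ne j$, with kink $y$. Take $\delta_i=-\delta_j=y$ and all other components zero. By (3) and Theorem 3,
$$\nabla^2J[\delta,\delta]=2S_j(1/c_i+1/c_j)<0 .$$

*No repeated direction.* Then $n=3$ and (F) holds. Number the students so that $y_j$ is a kink of $w_j$, and put $\rho_j=-S_j>0$. For $i=1,2$, let
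$$M_i=\int_{C_i}xx^\top,\qquad z_i=\frac{y_i}{\rho_i}-\frac{y_{i+1}}{\rho_{i+1}},\qquad\omega_i=M_i^{-1}z_i .$$
Take $\delta=(\omega_1,\ \omega_2-\omega_1,\ -\omega_2)$. The function $\sum_j1_j\delta_j\cdot x$ equals $\pm\omega_i\cdot x$ on $\pm C_i$ for $i=1,2$, and vanishes on $\pm C_3$. By (3),
$$\tfrac14\nabla^2J[\delta,\delta]=\sum_{i=1}^2\omega_i^\top M_i\omega_i-\sum_{j=1}^3\frac{\rho_j}{2c_j}(\delta_j\cdot y_j)^2 .$$
Apply the inequality $-\frac\rho{2c}t^2\le\frac{2c}{\rho^3}-\frac{2t}\rho$ to each term of the second sum. Since $\sum_j\delta_j\cdot y_j/\rho_j=\sum_i\omega_i\cdot z_i$, we get
$$\tfrac14\nabla^2J[\delta,\delta]\le\sum_{j=1}^3\frac{2c_j}{\rho_j^3}-\sum_{i=1}^2z_i^\top M_i^{-1}z_i.\tag{14}$$

The angular derivative of $s$ jumps by $2c_j$ at $y_j$. So $2c_j$ is the sum of the derivatives of $s$ into the two adjacent cells. As $s$ is even, the first sum in (14) splits into contributions from $C_1$, $C_2$ and $C_3$.

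By Lemma 3, $C_i$ contributes less than $z_i^\top M_i^{-1}z_i$ for $i=1,2$. On $C_3$, of length $\ell$, the function $s$ is linear, and its contribution is
$$\frac{\rho_3\cos\ell-\rho_1}{\rho_3^3\sin\ell}+\frac{\rho_1\cos\ell-\rho_3}{\rho_1^3\sin\ell}\le\frac{(\rho_3-\rho_1)(\rho_3^{-3}-\rho_1^{-3})}{\sin\ell}\le0 .$$
So the right side of (14) is negative, and the point is a strict saddle.

*Zero weights.* It remains to exclude a local minimum with $J>0$ and some $w_j=0$. Stationarity under scaling $W$ gives $\langle r,g\rangle=0$. Hence $\sum_kR(v_k)=-\|r\|^2<0$, and $R(v_k)<0$ for some $k$. Setting $w_j=tv_k$ with $t>0$ changes $J$ by $tR(v_k)+O(t^2)$, which is negative for small $t$. ∎

We also record the form of the global minima for an independent teacher. If $J=0$, then $s\equiv0$ and $b=0$. The first condition puts every nonzero student on the line of some $v_k$, with total norm $\|v_k\|$ on that line. The second, by independence, makes each such student a *positive* multiple of $v_k$.

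Both counterexamples use the following limit. For a unit vector $u$, dominated convergence gives
$$\sigma_{\lambda u+\delta}-\sigma_{\lambda u}\longrightarrow1\{u\cdot x>0\}\,\delta\cdot x\quad\text{in }L^2\text{ as }\lambda\to\infty,\tag{15}$$
uniformly for bounded $\delta$.

**Proof of Theorem 5.** *The plane.* Let $v_1=(\lambda,0)$ and $v_2=(0,1)$. Write $w_1=v_1+\delta$ and $w_2=c\,u_t$, where $u_t=(\cos t,-\sin t)$. By (15), $J$ converges locally uniformly to
$$J_\infty(\delta,c,t)=\tfrac12\big\|1\{x^{(1)}>0\}\,\delta\cdot x+c\,\sigma_{u_t}-\sigma_{v_2}\big\|^2 .$$
The two components of $1\{x^{(1)}>0\}x$ have Gram matrix $\pi I$. By (2), their inner products with $\sigma_{u_t}$ are $(h(t),-(\pi-t)\sin t)$, and with $\sigma_{v_2}$ they are $(1,\pi/2)$.

For $0<t<\pi$, minimizing over $\delta$ and $c\ge0$ therefore gives a constant minus $\frac12\Gamma(t)$. Here $\Gamma=\max(N,0)^2/D$, with
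$$N(t)=h(\angle(u_t,v_2))-\frac{h(t)}\pi+\frac{(\pi-t)\sin t}2,\qquad D(t)=\pi-\frac{h(t)^2+(\pi-t)^2\sin^2t}\pi>0 .$$
We compare three values of $t$.

- As $t\downarrow0$, $N=O(t^2)$ and $D\sim\frac43t^3$, so $\Gamma\to0$.
- At $t=\pi/2$, $\Gamma=\dfrac{(\pi^2-4)^2}{4\pi(3\pi^2-4)}>0.1$.
- At $t=3\pi/4$, $N=\frac1{\sqrt2}\big[(1-\frac\pi4)(1-\frac1\pi)+\frac\pi8\big]<0.4$ and $D>3$, so $\Gamma<0.06$.

Choose $t_0>0$ small and then $B$ large. All minimizers of $J_\infty$ on the compact set
$$\{\|\delta\|\le B,\ \ 0\le c\le B,\ \ t_0\le t\le3\pi/4\}$$
lie in its interior. The same then holds for $J$ when $\lambda$ is large. This gives a local minimum in the plane. It has $J>0$, because $w_2\ne0$ is not a positive multiple of a teacher weight.

*Higher dimensions.* At this point, (4) with $d=2$ gives $A\succeq0$. Suppose $\xi^\top A\xi=0$. Then $\xi\otimes e_2$ is in the kernel of the planar Hessian. Pair it with the direction $(0,y)$, where $y$ is a kink of $w_2$. By (2) and (3) the result is $\pm\xi_1\sin^2\theta_{12}$, so $\xi_1=0$. Symmetrically $\xi_2=0$. Thus $A\succ0$.

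Write $W=W^\parallel+W^\perp$ relative to $\Pi_*$. By (3), the Hessian in $W^\perp$ at our point is $A\otimes I\succ0$. So nearby, $J$ is convex in $W^\perp$. It is also even in $W^\perp$, hence $J(W)\ge J(W^\parallel)$. The point is therefore a local minimum in $\mathbb R^d$. ∎

### A.4 Three or more teacher nodes

**Proof of Theorem 6.** Take any independent unit vectors $u_1,u_2$, and let $v=u_1+u_2$. Start with the teacher $(\lambda u_1,\lambda u_2,v)$ and the student $(\lambda u_1+\delta_1,\lambda u_2+\delta_2,w_3)$. Put $\chi_i=1\{u_i\cdot x>0\}$. By (15), $J$ converges locally uniformly to
$$J_\infty=\tfrac12\|\chi_1\delta_1\cdot x+\chi_2\delta_2\cdot x+\sigma_{w_3}-\sigma_v\|^2 .$$

*Step 1: a critical point of $J_\infty$.* Let $\mathcal V$ be the space of functions $\chi_1\delta_1\cdot x+\chi_2\delta_2\cdot x$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal V^\perp$. In the teacher plane, let $C$ be the arc $\{u_1\cdot x>0>u_2\cdot x\}$. It contains a kink $y$ of $v$. Let $\omega\cdot x$ be the projection of $\sigma_v$ onto linear functions on $C$, and set
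$$\varphi=\sigma_v-\chi_1\,\omega\cdot x-\chi_2\,(v-\omega)\cdot x .$$
This function is even, vanishes off $\pm C$, and is orthogonal to linear functions on each of $\pm C$. Hence $\varphi=\mathcal P\sigma_v$ and $\langle\varphi,v\cdot x\rangle=0$.

By Lemma 1 applied to $-\sigma_v$, the restriction of $\varphi$ to $C$ is positive near both ends. It has two linear pieces and must change sign, so $\varphi(y)<0$.

Let $\psi=\mathcal P(v\cdot x)$. It is orthogonal to $\varphi$. It is nonzero, because functions in $\mathcal V$ vanish where $\chi_1=\chi_2=0$. It is linear on each of $\pm C$ and orthogonal to $(\chi_1-\chi_2)x$, so $\psi(x)+\psi(-x)=0$ on $C$.

Since $\mathcal P\sigma_{-v}=\varphi-\psi$, minimizing $J_\infty$ over $\delta_1,\delta_2$ and $w_3=-cv$ with $c\ge0$ gives
$$c=\frac{\|\varphi\|^2}{\|\varphi\|^2+\|\psi\|^2}\in(0,1),\qquad r=(c-1)\varphi-c\psi .$$
The derivatives in $w_3$ orthogonal to $v$ vanish by reflection symmetry. So this is a critical point of $J_\infty$, and
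$$r(y)+r(-y)=2(c-1)\varphi(y)>0.\tag{16}$$

*Step 2: nondegeneracy.* We check that the Hessians (3) converge uniformly near this point as $\lambda\to\infty$.

- The first term of (3) converges by dominated convergence. Its limit is positive definite. Indeed, the three activation hyperplanes are distinct, and crossing the $j$-th changes the gradient of the function inside the norm by the $j$-th component of the direction.
- The matrix $T(e,\cdot)$ is Lipschitz, uniformly in $e$. So $H_1,H_2$ stay bounded, and $H_i/c_i\to0$ for $i=1,2$.
- The matrix $T(e_3,\cdot)$ is 1-homogeneous and smooth near $u_1,u_2$, so $H_3$ converges. At our planar point, $S_3$ tends to the quantity in (16). Hence the limit of $H_3$ is positive definite on $e_3^\perp$.

Thus $J\to J_\infty$ in $C^2$ near a nondegenerate local minimum. Fix a large $\lambda$. Then $J$ has a nondegenerate local minimum with $H_3\succ0$ on $e_3^\perp$. Its loss is positive, since $g(-v)>0=g^*(-v)$.

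Now replace the teacher node $v$ by $K-2$ copies of $v/(K-2)$, which leaves $J$ unchanged. By the implicit function theorem, every nearby $K$-node teacher has a three-node local minimum $W$ with the same properties. The teacher angles are small if $u_1$ and $u_2$ are close.

*Step 3: splitting.* This is the mechanism of Fukumizu & Amari (2000), also used by Zimmermann et al. (2026). Replace $w_3$ by $n-2$ copies of $w_3/(n-2)$, which preserves the loss. Let $W'$ be any nearby $n$-node point. Put $\bar w=\sum_{j\ge3}w_j'$ and $\bar W=(w_1',w_2',\bar w)$, and let $\bar R$ be the function $R$ of $\bar W$.

By continuity of the Hessian, $\bar R$ is convex on a fixed convex cone around $w_3$. It is 1-homogeneous, so it is subadditive there. Expanding the square gives
$$J(W')\ge J(\bar W)+\sum_{j\ge3}\bar R(w_j')-\bar R(\bar w)\ge J(\bar W)\ge J(W)>0 .$$
So the split point is a spurious local minimum for every $n\ge K$. ∎

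**Proof of Theorem 1.** Theorems 4–6 cover $K\ge2$, since independent teachers are dense when $d\ge K$.

For $K=1$, a spurious minimum would have no zero weights, by the last step in the proof of Theorem 4. By Theorem 2 all students would lie on the teacher's line. Let $\alpha$ and $\beta$ be the total norms of the students parallel and antiparallel to $v_1$. Then $J=\frac\pi2[(\alpha-\|v_1\|)^2+\beta^2]$. Stationarity forces $\beta=0$ and then $\alpha=\|v_1\|$, so $J=0$. ∎

## B. Convergence Analysis

The loss is locally Lipschitz. It is coercive, because $\|g\|^2\ge\pi\sum_j\|w_j\|^2$. By (2) it is definable in the o-minimal structure $\mathbb R_{\rm an}$. We use three published facts about locally Lipschitz definable functions.

- **(a)** They take finitely many values on the set where $0\in\partial J$ (Bolte et al., 2007).
- **(b)** Along any gradient flow, $\frac d{dt}J=-\operatorname{dist}(0,\partial J)^2$ for almost every $t$ (Davis et al., 2020).
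- **(c)** A gradient trajectory that stays in a compact subset of an open set where $J$ is $C^1$ has finite length, and so converges (Kurdyka, 1998).

By (b) and coercivity, flows are bounded and exist for all time.

**Proof of Theorem 7.** Suppose $\inf_{t,j}\|w_j(t)\|>0$. By (c) the flow converges to a critical point. By Theorem 4 the limit is a global minimum or a strict saddle.

The vector field is $C^1$ where all weights are nonzero. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), each strict saddle has a neighborhood such that the points whose forward orbits stay in it lie in a $C^1$ manifold of positive codimension. Countably many such neighborhoods cover all strict saddles.

A trajectory converging to a strict saddle lies in one of these null sets at some integer time. The flow maps are local $C^1$ diffeomorphisms, so the corresponding initial points form a null set. ∎

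**Proof of Theorem 8.** Let $0=J_0<\dots<J_{L-1}$ be the values in (a), and choose $J_L>\max(J_{L-1},J(W^0))+1$. Put $\gamma=\min_i(J_{i+1}-J_i)$. Let $\Lambda$ be a Lipschitz constant for $J$ on a ball containing the unit neighborhood of $\{J\le J_L\}$. Take $\epsilon<J_1$ and $\eta\le\min(1,\gamma/(2\Lambda))$.

*Perturbations succeed with fixed probability.* The function
$$W\mapsto J(W)-\min_{\|W'-W\|\le\eta/2}J(W')$$
is continuous. By Theorem 4 it is positive on the compact set $\{\epsilon\le J\le J_L\}$. So it is at least $3\Delta$ there, for some $0<\Delta<\min(1,\epsilon,\gamma/4)$. By the Lipschitz bound there is $p>0$ such that, from any point of this set, a perturbation lowers $J$ by at least $2\Delta$ with probability at least $p$. Call this a *success*.

*The flow crosses the bands between critical values.* On each compact band $\{J_i+\Delta\le J\le J_{i+1}-\Delta\}$, the quantity $\operatorname{dist}(0,\partial J)$ is bounded below by a positive constant, because $\partial J$ has a closed graph. By (b) there is $T_0$ such that any flow starting with $J\le J_{i+1}-\Delta$ has $J\le J_i+\Delta$ after time $T_0$.

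*Counting perturbations.* After the first run of the flow, $J\le J_{L-1}+\Delta$. Suppose $\epsilon<J\le J_i+\Delta$ at the end of some run. Then $i\ge1$, since $\Delta<\epsilon$.

Any perturbation leaves $J\le J_i+\Delta+\Lambda\eta\le J_{i+1}-\Delta$, so the next run restores $J\le J_i+\Delta$. A success gives $J\le J_i-\Delta$, so the next run ends with $J\le J_{i-1}+\Delta$.

Hence $J\le\epsilon$ after at most $L-1$ successes, and perturbations then stop. Each perturbation succeeds with conditional probability at least $p$, so their number is almost surely finite and has an exponential tail.

From then on $J\le\epsilon<J_1$. For every $\epsilon'>0$, the band $\{\epsilon'\le J\le\epsilon\}$ contains no point with $0\in\partial J$, so the flow leaves it in finite time by (b). Therefore $J\to0$. ∎
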